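\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionstar}{Assumption 5*}

\newcommand{\E}{\mathbb E}
\newcommand{\Hk}{\mathcal H_k}
\newcommand{\Hl}{\mathcal H_\ell}
\newcommand{\CMMD}{\mathrm{CMMD}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\MCS}[1]{[MCS, #1]}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\range}{range}

\title{\bf Short Proofs for the Conditional Maximum Mean Discrepancy
using Scalar Contrasts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel embeddings turn the comparison of two conditional distributions into
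the comparison of two operators. Moskvichev, Chau and Sejdinovic proved that
the resulting conditional maximum mean discrepancy (CMMD) is a metric, that its
levels are linked by powers of a covariance operator, and that it has a
consistent doubly robust estimator. We give shorter, self-contained proofs of
these theorems at full strength. The approach is to study the difference of the
operators through real-valued contrasts, one for each test function of the
outcome. The metric theorem then needs no covariance operator: a contrast is
continuous, so it vanishes everywhere once it vanishes almost everywhere. The
links between the levels are instances of Parseval's identity. Consistency and
the pointwise rate both follow from the normal equation of ridge regression,
without imputed outcomes or an oracle estimator. The shorter argument also
weakens the condition $N\lambda^3\to\infty$ on the sample size and
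regularization parameter to $N\lambda^2\to\infty$.
\end{abstract}

\noindent{\it Keywords:} Conditional Mean Operators; Double Robustness;
Reproducing Kernels.

\section{Introduction}

Many statistical questions ask whether an outcome depends on a covariate in the
same way in two populations. In symbols, one has joint laws
$P_{Y|X}\otimes P_X$ and $Q_{Z|X}\otimes Q_X$, and wants to compare $P_{Y|X}$
with $Q_{Z|X}$ while allowing $P_X\neq Q_X$. Detecting treatment effects,
checking a covariate shift model and assessing calibration all take this form.

Kernel methods offer several distances for the task. \citet{mcs}, cited below
as MCS, arrange them into one family, the \emph{conditional maximum mean
discrepancy} $\CMMD_s$ with level $s\geq0$. The theorem at the base of their
framework states that $\CMMD_0$ is zero exactly when the conditional
distributions agree almost surely \MCS{Theorem 3.1}. They describe the higher
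levels as smoothed versions of level zero \MCS{Theorems 3.2--3.5}, and prove
convergence of a doubly robust estimator \MCS{Theorems 4.7 and 4.8}.

Our main contribution is a direct proof of the metric theorem. MCS deduce it
from the corresponding theorem at level one by undoing the smoothing. We never
smooth. For a test function $g$ we look at the \emph{contrast}
\[
f_g(x)=\E[g(Y)\mid X=x]-\E[g(Z)\mid X=x].
\]
If the conditional distributions agree almost surely, then $\{f_g\neq0\}$ is an
open null set, and is therefore empty. That is the whole of the implication
which MCS added to earlier work. The same contrasts give the formulas for the
higher levels.

Our second contribution is a common proof of the two convergence theorems. MCS
travel from the estimator to its target by way of an oracle estimator and a
regularized population operator. We need neither. The error splits into a
sample mean and a shrinkage term, and one bound on the shrinkage of a contrast
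controls both the operator norm and the Hilbert--Schmidt norm. Beyond textbook
Hilbert space theory and probability, no earlier result is used in any proof.

Section~\ref{sec:background} sets up notation and reviews the existing
arguments. Section~\ref{sec:cmmd} states the results on the population CMMD and
Section~\ref{sec:estimation} those on estimation. The supplementary material
contains all proofs.

\section{Background}\label{sec:background}

\subsection{Problem Setup}

The covariate takes values in a topological space $\mathcal X$ with its Borel
sets, and the outcomes in a measurable space $\mathcal Y$. Fix $\rho\in[0,1]$
and put $R_X=\rho P_X+(1-\rho)Q_X$. Expectations over $X$, null sets in
$\mathcal X$ and the norm $\|\cdot\|_{L^2}$ all refer to $R_X$. We describe the
conditional distributions by Markov kernels $\kappa_P$ and $\kappa_Q$, and say
that $P_{Y|X}=Q_{Z|X}$ almost surely if $\kappa_P(x,\cdot)=\kappa_Q(x,\cdot)$
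for almost every $x$.

\subsection{Kernels and Covariance Operators}

Let $k$ and $\ell$ be measurable kernels on $\mathcal X$ and $\mathcal Y$, with
reproducing kernel Hilbert spaces $\Hk$ and $\Hl$, separable as usual. Write
$k_x=k(\cdot,x)$ and $\ell_y=\ell(\cdot,y)$, and fix orthonormal bases $(u_i)$
of $\Hk$ and $(g_j)$ of $\Hl$. The kernel $\ell$ is \emph{characteristic} if
$\nu\mapsto\int\ell_y\,\nu(dy)$ is injective on the probability measures that
integrate $\sqrt{\ell(y,y)}$. If $k$ is continuous then so is each $f\in\Hk$,
because
\begin{equation}\label{eq:cont}
|f(x)-f(x')|^2\leq\|f\|^2\,\{k(x,x)-2k(x,x')+k(x',x')\}.
\end{equation}

We identify $g\otimes u$ with the operator $v\mapsto\langle u,v\rangle g$,
whose Hilbert--Schmidt norm is $\|g\|\|u\|$. The covariance operator
$C=\E[k_X\otimes k_X]$ is positive and satisfies
\begin{equation}\label{eq:cov}
\langle u,Cv\rangle=\E[u(X)v(X)],\qquad
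\Tr C=\sum_i\E[u_i(X)^2]=\E[k(X,X)].
\end{equation}
By convention the zeroth power of an operator is the identity $I$.

\subsection{Conditional Embeddings and Contrasts}

The \emph{conditional mean embedding} $\mu_{Y|x}\in\Hl$ is determined by
$\langle g,\mu_{Y|x}\rangle=\int g(y)\,\kappa_P(x,dy)$ for $g\in\Hl$, and
$\mu_{Z|x}$ is defined from $\kappa_Q$ in the same way.\footnote{These elements
exist at every $x$ once the integrals do, which Assumptions 5 and 5* below
presuppose. Indeed, the inclusion of $\Hl$ in $L^1(\kappa_P(x,\cdot))$ then has
closed graph, so integration is a bounded functional.} The \emph{conditional
mean operators} $C_{Y|X}$ and $C_{Z|X}$ are the bounded operators from $\Hk$ to
$\Hl$ sending $k_x$ to $\mu_{Y|x}$ and $\mu_{Z|x}$ \citep{song}. Let $\Delta$
be the bounded operator with
\begin{equation}\label{eq:delta}
\Delta k_x=\mu_{Y|x}-\mu_{Z|x}\qquad\text{for all }x\in\mathcal X.
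\end{equation}
It equals $C_{Y|X}-C_{Z|X}$ when both of these exist. Taking the inner product
of \eqref{eq:delta} with $g$ identifies the contrasts:
\begin{equation}\label{eq:contrast}
f_g=\Delta^*g\in\Hk.
\end{equation}
We abbreviate $f_{g_j}$ to $f_j$.

\subsection{Related Work}

\citet[Theorem 3]{ren} showed that equal operators force equal conditional
distributions, and we keep their argument for that direction. The equivalence
is due to MCS. Their proof combines the level one theorem of
\citet[Theorem 5.2]{park}, the trace formula \MCS{Theorem 3.2}, injectivity of
$C$ \MCS{Lemma B.2}, and density of the range of $C^{1/2}$. The familiar fact
about open null sets already appears in their proof of injectivity. Our
observation is that applying it to the contrasts makes all four steps
unnecessary. The first inequalities between integer levels are due to
\citet{huang}, while \citet{mollenhauer} relate conditional expectation
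operators to an averaged maximum mean discrepancy.

For estimation, MCS impute the unobserved outcomes and compare their estimator
with the oracle fitted to the completed data \MCS{Lemma C.1}. They then analyze
the oracle twice, once in Hilbert--Schmidt norm and once pointwise
\MCS{Theorems B.3 and B.4}. The first analysis quotes an external bound of order
$\lambda^{-3/2}N^{-1/2}$, which is where $N\lambda^3\to\infty$ comes from.

The tools that replace this chain are classical. Our ridge decomposition can be
found in the proof of Lemma 1 of \citet{mourtada}. Trading $C$ for its sample
version under a range condition is standard in regularization theory
\citep{bauer}, and the order $\lambda^{-1}N^{-1/2}$ is familiar from scalar
regression \citep{smale}. Lemma~\ref{lem:dom} is a form of the lemma of
\citet{douglas}, which MCS also use. Lemma~\ref{lem:resid} is the usual product
bias calculation for pseudo-outcomes \citep{kennedy}. It parallels
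\MCS{Lemma C.1}, but is centered at the true embedding instead of an imputed
outcome. Finer rates under further assumptions are given by \citet{li} for
ordinary conditional mean embeddings. \citet{anan} obtain mean square rates for
doubly robust embeddings with a bounded outcome kernel.

\section{The CMMD through Contrasts}\label{sec:cmmd}

We adopt the assumptions of MCS and keep their numbering.

\begin{assumption}\label{a:support}
The measures $P_X$ and $Q_X$ have the same null sets and give positive mass to
every nonempty open set.
\end{assumption}
\begin{assumption}\label{a:regular}
Markov kernels $\kappa_P$ and $\kappa_Q$ representing $P_{Y|X}$ and $Q_{Z|X}$
exist.
\end{assumption}
\begin{assumption}\label{a:k}
We have $\sup_x k(x,x)\leq k_{\max}<\infty$, and $k$ is continuous.
\end{assumption}
\begin{assumption}\label{a:ell}
Both $\E\int\ell(y,y)\,\kappa_P(X,dy)$ and $\E\int\ell(y,y)\,\kappa_Q(X,dy)$
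are finite, and $\ell$ is characteristic.
\end{assumption}
\begin{assumption}\label{a:range}
The versions $\kappa_P$ and $\kappa_Q$ are chosen so that, for every $g\in\Hl$,
each of the functions $x\mapsto\int g(y)\,\kappa_P(x,dy)$ and
$x\mapsto\int g(y)\,\kappa_Q(x,dy)$ lies in $\range(C^\gamma)$ for some
$\gamma\geq1/2$.
\end{assumption}

Assumption~\ref{a:regular} and the finiteness conditions in
Assumptions~\ref{a:k} and~\ref{a:ell} are in force throughout.
Lemma~\ref{lem:dom} confirms that under Assumption~\ref{a:range} the operators
$C_{Y|X}$, $C_{Z|X}$ and $\Delta$ exist and are Hilbert--Schmidt.

\subsection{Level 0}

The level zero discrepancy is $\CMMD_0=\|C_{Y|X}-C_{Z|X}\|_{\HS}$. The main
theorem is the following.

\begin{theorem}[MCS, Theorem 3.1]\label{thm:metric}
Under Assumptions \ref{a:support}--\ref{a:range}, $\CMMD_0=0$ holds if and only
if $P_{Y|X}=Q_{Z|X}$ almost surely.
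\end{theorem}

The proof, in Appendix~\ref{app:metrics}, uses only \eqref{eq:cont},
\eqref{eq:delta} and \eqref{eq:contrast}. Assumption~\ref{a:range} matters
solely because it makes the operators in the statement exist.

\subsection{Levels 1 and 2}

Draw $X$ from $R_X$, then $Y$ from $\kappa_P(X,\cdot)$ and $Z$ from
$\kappa_Q(X,\cdot)$. With the joint embeddings $\mu_{XY}=\E[k_X\otimes\ell_Y]$
and $\mu_{XZ}=\E[k_X\otimes\ell_Z]$, the next two levels are
\[
\CMMD_1^2=\E\|\mu_{Y|X}-\mu_{Z|X}\|^2,\qquad
\CMMD_2^2=\|\mu_{XY}-\mu_{XZ}\|_{\HS}^2.
\]
All three levels measure the same contrasts, each with a different quadratic
form.

\begin{theorem}[MCS, Theorems 3.2 and 3.3]\label{thm:levels}
Under Assumption~\ref{a:range}, for $s=0,1,2$,
\begin{equation}\label{eq:levels}
\CMMD_s^2=\Tr(\Delta^*\Delta C^s)=\sum_j\langle f_j,C^sf_j\rangle.
\end{equation}
The second equality holds for every $s\geq0$.
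\end{theorem}

\subsection{Relationship between the Levels}

Following MCS, we take \eqref{eq:levels} as the definition of $\CMMD_s$ for all
other $s\geq0$. Let $\sigma_{\max}=\|C\|_{\op}$, the top eigenvalue of $C$.

\begin{theorem}[MCS, Theorems 3.4 and 3.5]\label{thm:order}
Under Assumption~\ref{a:range}, for $s\geq s'\geq0$,
\[
\CMMD_s^2\leq\sigma_{\max}^{s-s'}\,\CMMD_{s'}^2
\leq\big(\E[k(X,X)]\big)^{s-s'}\,\CMMD_{s'}^2.
\]
\end{theorem}

Smoothing never erases a contrast, so the metric property reaches every level.
At level two this does not require $k\otimes\ell$ to be characteristic.

\begin{corollary}\label{cor:all}
Under Assumptions \ref{a:support}--\ref{a:range}, for each $s\geq0$,
$\CMMD_s=0$ holds if and only if $P_{Y|X}=Q_{Z|X}$ almost surely.
\end{corollary}

\section{Estimation}\label{sec:estimation}

\subsection{Doubly Robust Estimator}

We recall the construction of MCS. Let $0<\rho<1$ and let $T$ be a Bernoulli
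label with mean $\rho$. The pair $(X,W)$ has law $P_{Y|X}\otimes P_X$ given
$T=1$ and law $Q_{Z|X}\otimes Q_X$ given $T=0$, so that $X\sim R_X$. The
propensity is $e(x)=\E[T\mid X=x]$. We observe $N$ independent copies
$(t_i,x_i,w_i)$ of $(T,X,W)$. A separate, independent training sample supplies
models $\hat e(x)\in[0,1]$ and $\hat\mu_{Y|x},\hat\mu_{Z|x}\in\Hl$, from which
one forms the pseudo-outcomes
\[
\psi^P=\frac{T}{\hat e(X)}(\ell_W-\hat\mu_{Y|X})+\hat\mu_{Y|X},\qquad
\psi^Q=\frac{1-T}{1-\hat e(X)}(\ell_W-\hat\mu_{Z|X})+\hat\mu_{Z|X}.
\]

Given responses $\psi_1,\dots,\psi_N\in\Hl$ and $\lambda=\lambda_N>0$, the
ridge estimator is
\begin{equation}\label{eq:ridge}
\hat A[\psi]=\Psi(\Phi^*\Phi+N\lambda I)^{-1}\Phi^*,
\end{equation}
where $\Psi=[\psi_1,\dots,\psi_N]$ and $\Phi=[k_{x_1},\dots,k_{x_N}]$ act on
$\mathbb R^N$. The doubly robust estimators are
\[
\hat\mu^{DR}_{Y|x}=\hat A[\psi^P]\,k_x,\qquad
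\hat\Delta_{DR}=\hat A[\psi^P-\psi^Q].
\]
We write $\hat C=N^{-1}\Phi\Phi^*$ for the sample covariance operator.

The conditions on the models are that, for a constant $\delta>0$ and sequences
$\zeta_N$ and $\eta_N=O(1)$,
\begin{align}
\hat e&\geq\delta,&\|e-\hat e\|_{L^2}&=O_p(\zeta_N),&
\|\mu_{Y|\cdot}-\hat\mu_{Y|\cdot}\|_{L^2}&=O_p(\eta_N),\label{eq:nuisP}\\
1-\hat e&\geq\delta,&\|e-\hat e\|_{L^2}&=O_p(\zeta_N),&
\|\mu_{Z|\cdot}-\hat\mu_{Z|\cdot}\|_{L^2}&=O_p(\eta_N).\label{eq:nuisQ}
\end{align}
Both convergence theorems are governed by the sequence
\[
r_N=\lambda^{1/2}+\lambda^{-1}N^{-1/2}+\lambda^{-1}\zeta_N\eta_N.
\]

\begin{theorem}\label{thm:rate}
Under Assumptions \ref{a:k}--\ref{a:range} and \eqref{eq:nuisP},
\[
\sup_{x\in\mathcal X}\|\hat\mu^{DR}_{Y|x}-\mu_{Y|x}\|=O_p(r_N).
\]
\end{theorem}

This contains \MCS{Theorem 4.7}, which states the rate at a fixed $x$. To
estimate $\Delta$, smoothness is required only of the contrasts.

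\begin{assumptionstar}
The versions $\kappa_P$ and $\kappa_Q$ are chosen so that, for every $g\in\Hl$,
the contrast $f_g$ lies in $\range(C^\gamma)$ for some $\gamma\geq1/2$.
\end{assumptionstar}

\begin{theorem}\label{thm:dr}
Suppose that Assumptions \ref{a:k}, \ref{a:ell} and 5* hold, together with
\eqref{eq:nuisP} and \eqref{eq:nuisQ}. If $r_N\to0$, that is, if $\lambda\to0$,
$N\lambda^2\to\infty$ and $\lambda^{-1}\zeta_N\eta_N\to0$, then
\[
\|\hat\Delta_{DR}-\Delta\|_{\HS}\overset{p}{\to}0.
\]
\end{theorem}

This contains \MCS{Theorem 4.8}, which assumes $N\lambda^3\to\infty$ and also
bounds the true propensity away from zero and one. As in MCS, the plug-in
estimate of each level inherits consistency.

\begin{corollary}\label{cor:dr}
In the setting of Theorem~\ref{thm:dr}, for every $s\geq0$,
\[
\Tr(\hat\Delta_{DR}^*\hat\Delta_{DR}\hat C^s)\overset{p}{\to}
\Tr(\Delta^*\Delta C^s).
\]
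\end{corollary}

\subsection{Limitations}

The models must be trained independently of the $N$ observations, as in the
proofs of MCS. We do not claim that $r_N$ is optimal. Theorem~\ref{thm:dr}
states no rate, although \eqref{eq:hs} below yields one whenever the decay of
$\|f_j\|$ is known. We do not revisit the naive estimators, Gram matrix
formulas or resampling tests of MCS.

\section{Conclusion}

The basic theory of the CMMD can be read off the contrasts $f_g=\Delta^*g$.
Their continuity gives the metric theorem, and Parseval's identity gives the
levels. A uniform bound on how far ridge regression shrinks them, together with
the second moment of a sample mean, gives consistency of the doubly robust
estimator. The direct route also admits smaller regularization parameters: when
$\zeta_N\eta_N=O(N^{-1/2})$, the choice $\lambda=N^{-a}$ is now covered for
$0<a<1/2$, compared with $0<a<1/3$ before.

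\clearpage
\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Preliminary Results}

The following lemma constructs the operators and restates the range condition
as an inequality. Since $\range(C^\gamma)\subseteq\range(C^{1/2})$ for
$\gamma\geq1/2$, it produces $C_{Y|X}$ and $C_{Z|X}$ under
Assumption~\ref{a:range}, and $\Delta$ under either Assumption~\ref{a:range}
or~5*.

\begin{lemma}\label{lem:dom}
Let $m:\mathcal X\to\Hl$ satisfy $\langle g,m(\cdot)\rangle\in\range(C^{1/2})$
for all $g\in\Hl$. Then there are a Hilbert--Schmidt operator $A:\Hk\to\Hl$
with $Ak_x=m(x)$ for all $x$, and a constant $b<\infty$, such that
\begin{equation}\label{eq:dom}
\|Au\|^2\leq b\,\langle u,Cu\rangle\qquad\text{for all }u\in\Hk.
\end{equation}
\end{lemma}

\begin{proof}
Write $\langle g,m(\cdot)\rangle=C^{1/2}v_g$. For a finite sum
$u=\sum_ia_ik_{x_i}$ put $Au=\sum_ia_im(x_i)$. The reproducing property gives
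$\langle Au,g\rangle=\langle C^{1/2}u,v_g\rangle$ for every $g$. Hence $Au$ is
well defined, it vanishes when $C^{1/2}u=0$, and for the remaining $u$ the
vectors $Au/\|C^{1/2}u\|$ form a weakly bounded set. By the uniform boundedness
principle this set is bounded. This proves \eqref{eq:dom} on a dense subspace,
and $A$ and the inequality extend by continuity. Summing \eqref{eq:dom} over
the basis $(u_i)$ gives $\|A\|_{\HS}^2\leq b\Tr C<\infty$.
\end{proof}

\section{Proofs}

\subsection{CMMD Metrics}\label{app:metrics}

The main theorem comes first.

\textbf{Proof of Theorem \ref{thm:metric}}
\begin{proof}
Suppose that $\kappa_P(x,\cdot)=\kappa_Q(x,\cdot)$ for almost every $x$, and
let $g\in\Hl$. The set $\{f_g\neq0\}$ is null. It is open by
\eqref{eq:contrast} and \eqref{eq:cont}, hence empty by
Assumption~\ref{a:support}. Thus $\Delta^*g=0$ for all $g$, and $\Delta=0$.

Conversely, if $\Delta=0$ then $\mu_{Y|x}=\mu_{Z|x}$ for all $x$ by
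\eqref{eq:delta}. As $\ell$ is characteristic,
$\kappa_P(x,\cdot)=\kappa_Q(x,\cdot)$ wherever both measures integrate
$\sqrt{\ell(y,y)}$, which by Assumption~\ref{a:ell} is almost everywhere.
\end{proof}

The statements about higher levels are obtained by expanding in the bases.

\textbf{Proof of Theorem \ref{thm:levels}}
\begin{proof}
As $\Delta$ is Hilbert--Schmidt,
$\Tr(\Delta^*\Delta C^s)=\Tr(\Delta C^s\Delta^*)=\sum_j\langle f_j,C^sf_j\rangle$
for all $s\geq0$. For $s=0$ this is $\|\Delta\|_{\HS}^2$. The coordinate of
$\mu_{Y|x}-\mu_{Z|x}$ along $g_j$ is $f_j(x)$. The coordinate of
$\mu_{XY}-\mu_{XZ}$ along $u_i\otimes g_j$ is
$\E[u_i(X)\{g_j(Y)-g_j(Z)\}]=\E[u_i(X)f_j(X)]$. Parseval's identity and
\eqref{eq:cov} therefore give
\begin{align*}
\CMMD_1^2&=\sum_j\E[f_j(X)^2]=\sum_j\langle f_j,Cf_j\rangle,\\
\CMMD_2^2&=\sum_{i,j}\langle u_i,Cf_j\rangle^2
=\sum_j\langle f_j,C^2f_j\rangle.\qedhere
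\end{align*}
\end{proof}

\textbf{Proof of Theorem \ref{thm:order}}
\begin{proof}
On $[0,\sigma_{\max}]$ we have $t^s\leq\sigma_{\max}^{s-s'}t^{s'}$, so
$C^s\leq\sigma_{\max}^{s-s'}C^{s'}$ as quadratic forms. Insert this in
\eqref{eq:levels}, and note that $\sigma_{\max}\leq\Tr C=\E[k(X,X)]$.
\end{proof}

\textbf{Proof of Corollary \ref{cor:all}}
\begin{proof}
By Theorem~\ref{thm:metric} and \eqref{eq:levels}, it is enough to show that
$\CMMD_s=0$ with $s>0$ forces $\Delta=0$. In that case each $f_j$ lies in
$\ker C^{s/2}=\ker C^{1/2}$. It also lies in the orthogonal subspace
$\range(C^{1/2})$, so $f_j=0$.
\end{proof}

\subsection{Estimators}

We start with a deterministic statement about ridge regression.

\begin{lemma}\label{lem:ridge}
Let $A$ satisfy \eqref{eq:dom}, and let $\hat A=\hat A[\psi]$ for arbitrary
responses $\psi_i\in\Hl$. Put
\[
G=\frac1N\sum_{i=1}^N(\psi_i-Ak_{x_i})\otimes k_{x_i},\qquad
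\tau=b\,\big(\lambda+\|\hat C-C\|_{\op}\big).
\]
Then
\begin{align}
\|\hat A-A\|_{\op}&\leq\lambda^{-1}\|G\|_{\HS}+\tau^{1/2},\label{eq:op}\\
\|\hat A-A\|_{\HS}&\leq\lambda^{-1}\|G\|_{\HS}
+\Big(\sum_j\min\{\|A^*g_j\|^2,\tau\}\Big)^{1/2}.\label{eq:hs}
\end{align}
\end{lemma}

\begin{proof}
Since $\Phi^*(\hat C+\lambda I)=N^{-1}(\Phi^*\Phi+N\lambda I)\Phi^*$,
definition \eqref{eq:ridge} gives the normal equation
$\hat A(\hat C+\lambda I)=N^{-1}\Psi\Phi^*=G+A\hat C$. In terms of the
self-adjoint contraction $S=\lambda(\hat C+\lambda I)^{-1}$, it reads
\[
\hat A-A=\lambda^{-1}GS-AS.
\]
The first term is at most $\lambda^{-1}\|G\|_{\HS}$ in either norm. For the
second, take a unit vector $h$ and put $u=Sh$. Then $\|u\|\leq1$ and
$\langle u,\hat Cu\rangle\leq\langle u,(\hat C+\lambda I)u\rangle
=\lambda\langle u,h\rangle\leq\lambda$, so \eqref{eq:dom} yields
\[
\|ASh\|^2\leq b\,\langle u,\hat Cu\rangle+b\,\langle u,(C-\hat C)u\rangle
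\leq\tau.
\]
This proves \eqref{eq:op}. Finally, $\|AS\|_{\HS}^2=\sum_j\|SA^*g_j\|^2$. The
$j$th term is at most $\|A^*g_j\|^2$ because $S$ is a contraction, and at most
$\|SA^*\|_{\op}^2=\|AS\|_{\op}^2\leq\tau$. This proves \eqref{eq:hs}.
\end{proof}

It remains to bound two sample means. If $\bar\xi$ is the average of $N$
independent copies of a square integrable random element $\xi$ of a Hilbert
space, expanding the square gives
\begin{equation}\label{eq:mean}
\E\|\bar\xi\|^2\leq\|\E\xi\|^2+N^{-1}\E\|\xi\|^2.
\end{equation}
The choice $\xi=k_X\otimes k_X-C$ shows that
$\E\|\hat C-C\|_{\HS}^2\leq k_{\max}^2/N$, and hence
\begin{equation}\label{eq:tau}
\tau=O_p(\lambda+N^{-1/2}).
\end{equation}
The other mean is where double robustness enters.

\begin{lemma}\label{lem:resid}
Define
\[
G^P=\frac1N\sum_{i=1}^N(\psi_i^P-\mu_{Y|x_i})\otimes k_{x_i},\qquad
G^Q=\frac1N\sum_{i=1}^N(\psi_i^Q-\mu_{Z|x_i})\otimes k_{x_i}.
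\]
Under \eqref{eq:nuisP}, $\|G^P\|_{\HS}=O_p(N^{-1/2}+\zeta_N\eta_N)$. Under
\eqref{eq:nuisQ}, the same bound holds for $G^Q$.
\end{lemma}

\begin{proof}
Condition on the training sample. Put $d(x)=\mu_{Y|x}-\hat\mu_{Y|x}$ and
$M=\E\int\ell(y,y)\,\kappa_P(X,dy)<\infty$. The residual is
\[
\varepsilon=\psi^P-\mu_{Y|X}
=\frac{T(\ell_W-\mu_{Y|X})+(T-\hat e(X))\,d(X)}{\hat e(X)}.
\]
Given $X$ and $T=1$, the law of $W$ is $\kappa_P(X,\cdot)$. So
$T(\ell_W-\mu_{Y|X})$ has mean zero given $X$, and second moment at most $M$.
Using $\hat e\geq\delta$ and $|T-\hat e(X)|\leq1$, we get
\[
\|\E[\varepsilon\mid X]\|\leq\delta^{-1}|e(X)-\hat e(X)|\,\|d(X)\|,\qquad
\E\|\varepsilon\|^2\leq2\delta^{-2}\big(M+\|d\|_{L^2}^2\big).
\]
Now \eqref{eq:mean} with $\xi=\varepsilon\otimes k_X$ and the Cauchy--Schwarz
inequality give
\[
\E\|G^P\|_{\HS}^2\leq V:=\frac{k_{\max}}{\delta^2}
\left\{\|e-\hat e\|_{L^2}^2\,\|d\|_{L^2}^2
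+\frac{2\big(M+\|d\|_{L^2}^2\big)}{N}\right\}.
\]
By Markov's inequality, for any $c>0$ the event $\|G^P\|_{\HS}^2>cV$ has
probability at most $1/c$, conditionally and thus unconditionally. By
\eqref{eq:nuisP} and $\eta_N=O(1)$, we have $V=O_p(\zeta_N^2\eta_N^2+N^{-1})$,
which proves the claim. For $G^Q$, exchange the two populations and replace
$T,e,\hat e$ by $1-T,1-e,1-\hat e$.
\end{proof}

The two convergence theorems now follow by substitution.

\textbf{Proof of Theorem \ref{thm:rate}}
\begin{proof}
By Lemma~\ref{lem:dom}, $A=C_{Y|X}$ satisfies \eqref{eq:dom}. Apply
Lemma~\ref{lem:ridge} with $\psi=\psi^P$, so that $G=G^P$. Then \eqref{eq:op},
\eqref{eq:tau} and Lemma~\ref{lem:resid} give
\[
\sup_x\|\hat\mu_{Y|x}^{DR}-\mu_{Y|x}\|
\leq k_{\max}^{1/2}\,\|\hat A-A\|_{\op}=O_p(r_N+N^{-1/4}).
\]
Moreover $N^{-1/4}\leq r_N$, because either $\lambda^{1/2}\geq N^{-1/4}$ or
$\lambda^{-1}N^{-1/2}>1$.
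\end{proof}

\textbf{Proof of Theorem \ref{thm:dr}}
\begin{proof}
By Lemma~\ref{lem:dom}, $A=\Delta$ satisfies \eqref{eq:dom} and
$\sum_j\|f_j\|^2=\|\Delta\|_{\HS}^2<\infty$. Apply Lemma~\ref{lem:ridge} with
$\psi=\psi^P-\psi^Q$. By \eqref{eq:delta} we have $G=G^P-G^Q$, so
\eqref{eq:hs} and Lemma~\ref{lem:resid} give
\[
\|\hat\Delta_{DR}-\Delta\|_{\HS}\leq O_p(r_N)+\omega(\tau)^{1/2},\qquad
\omega(t)=\sum_j\min\{\|f_j\|^2,t\}.
\]
The function $\omega$ is deterministic, and $\omega(t)\to0$ as $t\to0$ by
dominated convergence. Since $r_N\to0$, and $\tau\overset{p}{\to}0$ by
\eqref{eq:tau}, both terms tend to zero in probability.
\end{proof}

\textbf{Proof of Corollary \ref{cor:dr}}
\begin{proof}
The spectra of $\hat C$ and $C$ lie in $[0,k_{\max}]$, where $t^{s/2}$ is a
uniform limit of polynomials. Hence $\|\hat C-C\|_{\op}\overset{p}{\to}0$
implies $\|\hat C^{s/2}-C^{s/2}\|_{\op}\overset{p}{\to}0$, and
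\[
\|\hat\Delta_{DR}\hat C^{s/2}-\Delta C^{s/2}\|_{\HS}
\leq k_{\max}^{s/2}\|\hat\Delta_{DR}-\Delta\|_{\HS}
+\|\Delta\|_{\HS}\|\hat C^{s/2}-C^{s/2}\|_{\op}\overset{p}{\to}0.
\]
The two traces in the statement are the squared Hilbert--Schmidt norms of
$\hat\Delta_{DR}\hat C^{s/2}$ and $\Delta C^{s/2}$.
\end{proof}

\end{document}
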